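\documentclass[11pt]{article}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{\Large\bf A Random-Order Proof of the Correlation-Gap Bound\\ for Nonlinear Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expand a Gaussian vector in an orthonormal basis and keep its $d$ largest coefficients. Mallat and Zeitouni conjectured that the Karhunen--Lo\`eve (KL) basis retains the most energy in expectation. Gao, Ji and Liu (2026) proved this up to an explicit factor $1+O(d^{-1/2})$, using the sharp correlation gap of the uniform matroid. We give a short, self-contained proof of their theorem, with the same constant for every $d$ and every rank. We reveal the KL coordinates in random order and observe that the retained energy satisfies Pascal's recursion as an inequality. The theorem follows by induction, with no level sets, contention resolution or extremal problem for Bernoulli sums. As a by-product, the last step of the recursion gives the factor $1+2/d$.
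\end{abstract}

\section{Introduction}

Principal component analysis (PCA) finds the $d$-dimensional subspace that holds the largest share of a random vector's expected energy. This subspace is spanned by the first $d$ vectors of the Karhunen--Lo\`eve basis, the eigenbasis of the covariance matrix. A transform coder has more freedom: its basis is fixed in advance, but it may inspect each sample before deciding which $d$ coefficients to keep. For Gaussian data, the KL basis is believed to be the best choice for this task too.

\begin{conjecture}[{\citealp{MallatZeitouni2011}}]
\label{conj:mz}
For every centered Gaussian vector in $\RR^p$ and every $1\le d<p$, the KL basis maximizes, among orthonormal bases, the expected sum of the $d$ largest squared coefficients.
\end{conjecture}

\paragraph{Prior work and obstacles.}
\citet{MallatZeitouni2011} settled the case $d=1$, and \citet{LitvakTikhomirov2018} showed that the KL basis minimizes the discarded energy up to a universal factor. For the retained energy, \citet{GaoJiLiu2026} obtained an explicit factor $c_{d,r}^{-1}=1+O(d^{-1/2})$, where $r$ is the rank of the covariance. Their result is Theorem~\ref{thm:main} below.

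Their proof bounds every basis by a threshold relaxation, solves for the best threshold, and writes both the relaxation and the KL energy as integrals over level sets. At each level it needs the inequality
\begin{equation}
\label{eq:bernoulli}
    \EE\min(d,N)\ge c_{d,r}\min(d,\EE N)
\end{equation}
for a sum $N$ of $r$ independent Bernoulli variables with arbitrary means. The difficulty lies here, because the means are unequal. Gao, Ji and Liu deduce \eqref{eq:bernoulli} from the optimal contention-resolution scheme of \citet{KashaevSantiago2023}, whose analysis maximizes a multivariate polynomial over a cube. The shortest earlier route we know would use \citet[Lemmas 4.2 and 4.3]{Yan2011} instead. There one shows by repeated averaging that equal means are the worst case, a fact going back to \citet{Hoeffding1956}, and then shows that the worst value of $\EE N$ is $d$.

\paragraph{Our result and proof sketch.}
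We prove Theorem~\ref{thm:main} without level sets and without \eqref{eq:bernoulli}. List the $r$ nonzero squared KL coordinates in uniformly random order. A new entry $W$ raises the sum of the $j$ largest entries by $(W-T)_+$, where $T$ is the $j$th largest entry before it. If $W$ takes a large eigenvalue, it leaves smaller ones to its predecessors. Because of this negative correlation, the expected gain is at least $\EE(W-\EE T)_+$. The threshold bound, applied at the number $\EE T$, compares this gain directly with the energy of the best basis. The resulting inequality is Pascal's recursion, and $c_{d,r}$ is read off from its binomial solution.

The threshold bound is the one ingredient that we keep from \citet{GaoJiLiu2026}, and we prove it in one display. For i.i.d.\ entries, using a difference of value functions as a threshold is the classical recursion of sequential selection \citep{DermanLiebermanRoss1972}. The correlation inequality is an instance of the negative dependence of random permutations \citep{JoagDevProschan1983}. Random order also appears in \citet{ArnostiMa2021}, who obtain the limiting constant $\lim_r c_{d,r}$ for online selection with a static threshold. Our contribution is to observe that the i.i.d.\ recursion survives, as an inequality, for the shuffled KL coordinates, and that this replaces the whole correlation-gap argument.

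\paragraph{Discussion.}
The shuffle gives all entries the same law, so no worst case has to be identified. The recursion supplies its own thresholds, so none has to be optimized. Stirling's formula is the only result that we quote without proof. After the proof is complete, we show that the rate $d^{-1/2}$ can be improved to $d^{-1}$ (Proposition~\ref{prop:rate}). We do not settle Conjecture~\ref{conj:mz}.

\section{Preliminaries}

Put $x_+\coloneqq\max\{x,0\}$. For a finite list $a$ of nonnegative numbers, let $a_{[j]}$ be its $j$th largest entry, with $a_{[j]}=0$ if the list has fewer than $j$ entries. Set $\Top_j(a)\coloneqq a_{[1]}+\dots+a_{[j]}$ and $\Top_0(a)\coloneqq0$. An appended entry $x\ge0$ changes $\Top_j$ only by displacing $a_{[j]}$, so
\begin{equation}
\label{eq:insert}
    \Top_j(a,x)=\Top_j(a)+(x-a_{[j]})_+\qquad(j\ge1).
\end{equation}

We follow the notation of \citet{GaoJiLiu2026}. The vector $g\sim N(0,\Sigma)$ lies in $\RR^p$, and $\Sigma$ has rank $r$, eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$ and corresponding orthonormal eigenvectors $u_1,\dots,u_p$. The variables $Z,Z_1,\dots,Z_p$ are independent standard Gaussians. The two quantities to be compared are
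\begin{align*}
    \OPT_d(\Sigma)&\coloneqq\sup_{(v_1,\dots,v_p)\in O(p)}
        \EE\Top_d\bigl((v_1^\top g)^2,\dots,(v_p^\top g)^2\bigr),\\
    \KL_d(\Sigma)&\coloneqq\EE\Top_d\bigl(\lambda_1Z_1^2,\dots,\lambda_rZ_r^2\bigr).
\end{align*}
The choice $v_i=u_i$ gives the value $\KL_d(\Sigma)$, and no basis retains more than $\|g\|_2^2$. Hence
\begin{equation}
\label{eq:trivial}
    \KL_d(\Sigma)\le\OPT_d(\Sigma)\le\trace(\Sigma).
\end{equation}

We also use Chebyshev's sum inequality: if $x_1\le\dots\le x_r$ and $y_1\ge\dots\ge y_r$, then the average of $x_ky_k$ is at most the product of the averages of $x_k$ and $y_k$. It follows by expanding $\sum_{k,\ell}(x_k-x_\ell)(y_k-y_\ell)\le0$.

\section{Main Theorem and Its Proof}

\begin{theorem}[{\citealp[Theorem 2]{GaoJiLiu2026}}]
\label{thm:main}
Fix $1\le d\le p$. When $r\le d$, we have $\OPT_d(\Sigma)=\KL_d(\Sigma)=\trace(\Sigma)$. When $r>d$,
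\[
    \KL_d(\Sigma)\le\OPT_d(\Sigma)\le c_{d,r}^{-1}\KL_d(\Sigma)\le\gamma_d^{-1}\KL_d(\Sigma),
\]
with
\[
    c_{d,r}\coloneqq1-\binom rd\Bigl(\frac dr\Bigr)^d\Bigl(1-\frac dr\Bigr)^{r+1-d},
    \qquad
    \gamma_d\coloneqq1-e^{-d}\frac{d^d}{d!}.
\]
The last factor satisfies $\gamma_d^{-1}=1+(2\pi d)^{-1/2}+O(d^{-1})$.
\end{theorem}

We first bound $\OPT_d(\Sigma)$ in terms of an arbitrary threshold. We then turn this bound into a recursion for the KL energy, and finally solve the recursion.

\subsection{A bound at every threshold}

The first lemma is Lemma 4 of \citet{GaoJiLiu2026}. We use convexity directly in place of their appeal to Schur's theorem and Karamata's inequality. For $d=1$, the pointwise bound in the proof goes back at least to \citet{LaiRobbins1976}.

\begin{lemma}[Threshold bound]
\label{lem:threshold}
For every $t\ge0$,
\[
    \OPT_d(\Sigma)\le dt+\sum_{k=1}^r\EE(\lambda_kZ^2-t)_+ .
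\]
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_p$ be an orthonormal basis. The matrix $w_{ik}=(v_i^\top u_k)^2$ has all row and column sums equal to $1$, and $v_i^\top g$ is a centered Gaussian with variance $\sum_kw_{ik}\lambda_k$. Since $\Top_d(a)\le dt+\sum_i(a_i-t)_+$, the expected energy retained in this basis is at most
\[
    dt+\sum_i\EE\Bigl(\sum_kw_{ik}\lambda_kZ^2-t\Bigr)_+
    \le dt+\sum_{i,k}w_{ik}\,\EE(\lambda_kZ^2-t)_+
    =dt+\sum_{k=1}^r\EE(\lambda_kZ^2-t)_+ .\qedhere
\]
\end{proof}

\subsection{Random order and Pascal's recursion}

Suppose that $r>d$, and put $q\coloneqq d/r$. Let $\sigma$ be a uniformly random permutation of $\{1,\dots,r\}$, independent of the $Z_i$, and define
\[
    W_n\coloneqq\lambda_{\sigma(n)}Z_n^2,
    \qquad
    K(n,j)\coloneqq\EE\Top_j(W_1,\dots,W_n).
\]
Then $K(0,j)=K(n,0)=0$ and $K(r,d)=\KL_d(\Sigma)$.

\begin{lemma}[Pascal inequality]
\label{lem:pascal}
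For $1\le n\le r$ and $j\ge1$,
\[
    K(n,j)\ge q\,\frac{\OPT_d(\Sigma)}{d}+q\,K(n-1,j-1)+(1-q)\,K(n-1,j).
\]
\end{lemma}

\begin{proof}
Let
\[
    T=(W_1,\dots,W_{n-1})_{[j]},\qquad
    t=\EE T=K(n-1,j)-K(n-1,j-1),\qquad
    I=\mathbf 1_{\{W_n>t\}}.
\]
Given $\sigma(n)=k$, the indicator $I$ depends only on $Z_n$, so it is independent of $T$. Its conditional mean $\PP(\lambda_kZ^2>t)$ is non-increasing in $k$. The conditional mean of $T$ is non-decreasing in $k$. Indeed, exchanging the labels $k$ and $k+1$ is a bijection from the permutations with $\sigma(n)=k$ to those with $\sigma(n)=k+1$, and its only possible effect on $W_1,\dots,W_{n-1}$ is to raise one factor $\lambda_{k+1}$ to $\lambda_k$. Chebyshev's sum inequality therefore gives $\EE[TI]\le t\,\EE I$, and so
\begin{equation}
\label{eq:gain}
    \EE(W_n-T)_+
    \ge\EE[(W_n-T)I]
    \ge\EE[(W_n-t)I]
    =\frac1r\sum_{k=1}^r\EE(\lambda_kZ^2-t)_+
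    \ge\frac{\OPT_d(\Sigma)-dt}{r},
\end{equation}
where the last step is Lemma~\ref{lem:threshold}. By \eqref{eq:insert}, the left side equals $K(n,j)-K(n-1,j)$. Substituting the value of $t$ proves the lemma.
\end{proof}

\subsection{Proof of the theorem and evaluation of the constant}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r\le d$, then $\KL_d(\Sigma)=\sum_k\lambda_k=\trace(\Sigma)$, and \eqref{eq:trivial} finishes the proof. Let $r>d$. The first inequality of the theorem is again \eqref{eq:trivial}.

Let $S_n$ count the successes in $n$ independent trials with success probability $q$, and put $b(n,j)=\EE\min(j,S_n)$. Then $b(0,j)=b(n,0)=0$, and conditioning on the last trial gives
\[
    b(n,j)=q+q\,b(n-1,j-1)+(1-q)\,b(n-1,j)\qquad(n,j\ge1).
\]
By Lemma~\ref{lem:pascal} and induction on $n$, we have $K(n,j)\ge b(n,j)\OPT_d(\Sigma)/d$ for all $n\le r$ and $j\ge0$. In particular,
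\begin{equation}
\label{eq:main}
    \KL_d(\Sigma)\ge\frac{\EE\min(d,S_r)}{d}\,\OPT_d(\Sigma).
\end{equation}

The fraction in \eqref{eq:main} equals $c_{d,r}$, by a computation of de Moivre \citep[see][]{DiaconisZabell1991}. With $P_k=\PP(S_r=k)$ and $P_{-1}=0$,
\[
    (d-k)P_k=q(r-k)P_k-(1-q)kP_k=q(r-k)P_k-q(r-k+1)P_{k-1}.
\]
The sum over $0\le k\le d$ telescopes to $d-\EE\min(d,S_r)=q(r-d)P_d=d(1-c_{d,r})$. This proves the second inequality.

For the third, note that
\[
    \sum_{i=1}^d\log\Bigl(1-\frac ir\Bigr)\le\int_0^d\log\Bigl(1-\frac xr\Bigr)\,\mathrm dx=-d-(r-d)\log(1-q),
\]
and therefore
\[
    1-c_{d,r}=\frac{d^d}{d!}\,(1-q)^{r-d}\prod_{i=1}^d\Bigl(1-\frac ir\Bigr)\le e^{-d}\frac{d^d}{d!}=1-\gamma_d .
\]
By Stirling's formula, $1-\gamma_d=(2\pi d)^{-1/2}+O(d^{-3/2})$, which gives the expansion of $\gamma_d^{-1}$.
\end{proof}

\paragraph{Quantitative interpretation.}
The constant $c_{d,r}$ comes from the recursion alone and does not reflect the shape of the Gaussian density. Using that shape in a single instance of \eqref{eq:gain} gives a bound that is weaker than Theorem~\ref{thm:main} for small $d$, but whose worst case over $r$ has a better rate.

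\begin{proposition}[A faster rate]
\label{prop:rate}
If $r>d$, then $\OPT_d(\Sigma)\le\bigl(1+\frac2d-\frac2r\bigr)\KL_d(\Sigma)$.
\end{proposition}

\begin{proof}
Take $n=r$ and $j=d$ in \eqref{eq:gain}. Write $W=(W_1,\dots,W_r)$ and $\Delta=W_{[d]}-W_{[d+1]}$. The entries of $W$ are exchangeable and almost surely distinct, so the rank of $W_r$ among them is uniform and independent of the sorted list. If $W_r$ is among the $d$ largest, then $T=W_{[d+1]}$; otherwise $T=W_{[d]}>W_r$. Hence
\[
    r\,\EE(W_r-T)_+=\KL_d(\Sigma)-d\,\EE W_{[d+1]},
    \qquad
    t=\EE W_{[d+1]}+(1-q)\,\EE\Delta,
\]
and \eqref{eq:gain} becomes $\OPT_d(\Sigma)\le\KL_d(\Sigma)+d(1-q)\,\EE\Delta$.

For $\lambda>0$, the density of $\lambda Z^2$ is proportional to $x^{-1/2}e^{-x/(2\lambda)}$, so
\[
    \PP(\lambda Z^2>x+s\mid\lambda Z^2>x)\le e^{-s/(2\lambda)}\qquad(x,s\ge0).
\]
Condition on $\sigma$, on the set of positions of the $d$ largest entries, and on the values of all other entries. The $d$ remaining entries are then independent, each conditioned only to exceed the known value $W_{[d+1]}$, and $\Delta$ is the smallest of their excesses. Any $d$ of the numbers $\lambda_1^{-1},\dots,\lambda_r^{-1}$ sum to at least $H=\sum_{k\le d}\lambda_k^{-1}$, so $\PP(\Delta>s)\le e^{-sH/2}$. Thus
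\[
    \EE\Delta\le\frac2H\le\frac2{d^2}\sum_{k\le d}\lambda_k\le\frac2{d^2}\KL_d(\Sigma).
\]
The middle step is Cauchy--Schwarz, and the last holds because keeping the first $d$ KL coordinates already retains $\sum_{k\le d}\lambda_k$ in expectation. Since $2(1-q)/d=2/d-2/r$, the proposition follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnosti and Ma(2021)]{ArnostiMa2021}
Arnosti, N., Ma, W., 2021. Tight guarantees for static threshold policies in the prophet secretary problem. arXiv:2108.12893.

\bibitem[Derman et~al.(1972)]{DermanLiebermanRoss1972}
Derman, C., Lieberman, G.J., Ross, S.M., 1972. A sequential stochastic assignment problem. Management Science 18, 349--355.

\bibitem[Diaconis and Zabell(1991)]{DiaconisZabell1991}
Diaconis, P., Zabell, S., 1991. Closed form summation for classical distributions: variations on a theme of de Moivre. Statistical Science 6, 284--302.

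\bibitem[Gao et~al.(2026)]{GaoJiLiu2026}
Gao, M., Ji, Z., Liu, C., 2026. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035.

\bibitem[Hoeffding(1956)]{Hoeffding1956}
Hoeffding, W., 1956. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics 27, 713--721.

\bibitem[Joag-Dev and Proschan(1983)]{JoagDevProschan1983}
Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. Annals of Statistics 11, 286--295.

\bibitem[Kashaev and Santiago(2023)]{KashaevSantiago2023}
Kashaev, D., Santiago, R., 2023. A simple optimal contention resolution scheme for uniform matroids. Theoretical Computer Science 940, 81--96. arXiv:2105.11992.

\bibitem[Lai and Robbins(1976)]{LaiRobbins1976}
Lai, T.L., Robbins, H., 1976. Maximally dependent random variables. Proceedings of the National Academy of Sciences 73, 286--288.

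\bibitem[Litvak and Tikhomirov(2018)]{LitvakTikhomirov2018}
Litvak, A.E., Tikhomirov, K., 2018. Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis. Annals of Applied Probability 28, 2083--2104. arXiv:1609.02126.

\bibitem[Mallat and Zeitouni(2011)]{MallatZeitouni2011}
Mallat, S., Zeitouni, O., 2011. A conjecture concerning optimality of the Karhunen--Lo\`eve basis in nonlinear reconstruction. arXiv:1109.0489.

\bibitem[Yan(2011)]{Yan2011}
Yan, Q., 2011. Mechanism design via correlation gap, in: Proceedings of the Twenty-Second Annual ACM-SIAM Symposium on Discrete Algorithms, pp.~710--719. arXiv:1008.1843.

\end{thebibliography}

\end{document}
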